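# A SHORT PROOF OF THE LEAST-INDEX THEOREM FOR KELLER'S QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang and Cottle showed that Keller's algorithm for quadratic programming, started from a feasible schema, is finite under a double least-index rule, with no assumption of convexity or nondegeneracy. We prove this directly from one identity and one comparison of signs, without reducing to linear programming or assuming Bland's theorem.

## 1. Introduction.

At a degenerate point, a pivoting method can change its basis without moving, and it may then return to an earlier basis. This is called circling, or cycling. In linear programming it can be prevented by perturbation [3], by lexicographic ordering [8], or by Bland's rule [1], which takes the eligible variable of least index both for entering and for leaving the basis.

Chang and Cottle [2, Theorem 1] carried Bland's rule over to Keller's algorithm [10], which extends the methods of Dantzig [7] and of van de Panne and Whinston [11] to nonconvex quadratic programs. Their proof starts from Keller's result that the objective never increases. It rules out two of the three kinds of pivot during a circle, and then uses the pivot formulas to show that certain blocks of the schema vanish. The remaining subschema behaves like a linear program, to which Bland's theorem is applied.

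Csizmadia, Csizmadia and Illés [6] treat a wider class of index rules for convex programs, again by transferring finiteness from the linear simplex method. A least-index result for an active-set method appears in the appendix of Gould [9]. (We rely on the abstract of [6], and on the account of [9] in [13, §4.4].)

In this paper we prove the Chang–Cottle theorem in its full generality without such a reduction. A single identity shows that the primal point eventually stops moving. The same identity shows that all multiplier vectors at that point assign the same slope to a given direction, and the least-index rule then forces one slope to be both negative and positive. We do not need to determine which pivots occur in a circle, to extract a subschema, or to track the objective row through the pivots. Keller's monotonicity result and Bland's theorem are both obtained as by-products.

The final comparison of signs at a largest index is Bland's idea [1]; see also [4, Chapter 3]. The objective function is that of Cottle's symmetric dual programs [5]. The identity is the trapezoidal rule for a quadratic, and reading multipliers as a gradient is standard in active-set methods. Our contribution is only the short route these ingredients give to the theorem.

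## 2. Quadratic programming

### 2.1 The problem and its schema.

Let $D$ be a symmetric, possibly indefinite, matrix of order $n$, and let $A\in R^{m\times n}$. The problem is

$$\text{minimize } Q(\xi)=c^T\xi+\tfrac12\xi^TD\xi\quad\text{subject to } A\xi\le b,\ \xi\ge0. \tag{1}$$

Put $I_0=\{1,\dots,n\}$ and $J_0=\{n+1,\dots,n+m\}$. Let $x\in R^{n+m}$ consist of $\xi$ followed by the slack variables, and let $y\in R^{n+m}$ be the corresponding multipliers. The Kuhn–Tucker conditions are $x\ge0$, $y\ge0$, $x^Ty=0$, together with the case $E=0$ of the schema

$$\begin{aligned}y_{I_0}&=c+Dx_{I_0}+A^Ty_{J_0},\\ x_{J_0}&=b-Ax_{I_0}+Ey_{J_0}.\end{aligned}\tag{2}$$

As in [2], we allow $E$ to be any symmetric positive semi-definite matrix, and we assume $b\ge0$. We omit the objective row of [2], which does not affect the choice of pivots.

A *solution* is any pair $z=(x,y)$ satisfying (2). No sign or complementarity condition is implied. The objective function is

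$$F(z)=c^Tx_{I_0}+\tfrac12x_{I_0}^TDx_{I_0}+\tfrac12y_{J_0}^TEy_{J_0},$$

which equals $Q(\xi)$ when $E=0$.

### 2.2 Keller's algorithm and the least-index rule.

A pivot rewrites (2) without changing its solutions. At each stage the indices are partitioned into two sets $I$ and $J$, initially $I_0$ and $J_0$. The *basic* variables $y_I,x_J$ are expressed in terms of the *nonbasic* variables $x_I,y_J$, and partial derivatives denote coefficients of this current schema.

The algorithm also keeps a current solution. At Step 1 this is the basic solution, in which $x_I=0$ and $y_J=0$.

**Step 1.** If $y\ge0$, stop. Otherwise choose a *distinguished* index $s\in I$ with $y_s<0$.

**Step 2.** Make a *move*: raise $x_s$ from its present value, holding the other nonbasic variables at zero. The vector $x$ travels in the direction $p$ given by

$$p_s=1,\qquad p_i=0\ \ (i\in I-\{s\}),\qquad p_j=\partial x_j/\partial x_s\ \ (j\in J).$$

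The move is *blocked* as soon as $y_s$ rises to zero or some $x_t$ with $p_t<0$ is at zero. It may have length zero, and a tie between $y_s$ and an $x_t$ goes to $y_s$. If nothing blocks the move, stop. Otherwise pivot as follows.

a. If $y_s$ blocks, interchange $y_s$ and $x_s$ (an *in-pivot*). Transfer $s$ to $J$ and go to Step 1.

b. If $x_t$ blocks and $\partial x_t/\partial y_t>0$, interchange $x_t$ and $y_t$ (an *out-pivot*). Transfer $t$ to $I$ and repeat Step 2 with the same $s$.

c. If $x_t$ blocks and $\partial x_t/\partial y_t=0$, interchange $x_t$ with $x_s$ and $y_s$ with $y_t$ (an *exchange pivot*). Transfer $s$ to $J$ and $t$ to $I$, and go to Step 1.

Our Step 2 combines Steps 2 and 3 of [2], and its blocking test is the minimum-ratio test used there. The *double least-index rule* is:

(i) In Step 1, take the least $s$ with $y_s<0$.

(ii) In cases (b) and (c), take the least $t$ among the variables $x_t$ tied for blocking.

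Whatever choices are made, the algorithm has the following standard property.

**(P)** *The steps are well defined, $x\ge0$ throughout, $y_s<0$ at the start of every move, and $x$ changes only during moves.*

This belongs to Keller's description of the method [10] and is taken as known in [2] as well. We verify it in Section 2.5 so that the paper is self-contained.

### 2.3 Finiteness under the least-index rule.

**Lemma.** *Any two solutions $z=(x,y)$ and $z'=(x',y')$ satisfy*

$$F(z')-F(z)=\tfrac12(y+y')^T(x'-x).\tag{3}$$

*In particular, solutions with the same $x$ have the same value of $F$.*

Proof. Let $(\hat x,\hat y)=\frac12(z+z')$, which is also a solution, and let $(\Delta x,\Delta y)=z'-z$. By (2),

$$\begin{aligned}\hat y^T\Delta x&=(c+D\hat x_{I_0}+A^T\hat y_{J_0})^T\Delta x_{I_0}+\hat y_{J_0}^T(-A\,\Delta x_{I_0}+E\,\Delta y_{J_0})\\&=c^T\Delta x_{I_0}+\hat x_{I_0}^TD\,\Delta x_{I_0}+\hat y_{J_0}^TE\,\Delta y_{J_0}.\end{aligned}$$

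Since $D$ and $E$ are symmetric, this equals $F(z')-F(z)$. □

**Theorem** (Chang and Cottle). *Let $D$ be symmetric, $E$ symmetric and positive semi-definite, and $b\ge0$. Under rules (i) and (ii), Keller's algorithm applied to (2) stops after finitely many pivots.*

Proof. Suppose it does not. Each out-pivot shrinks $J$, so Step 1 is reached infinitely often.

*The vector $x$ is eventually constant.* During a move from $z$ to $z'$, for each $i\ne s$ either $x_i$ or $y_i$ is held at zero. Hence (3) reads

$$F(z')-F(z)=\tfrac12(y_s+y_s')(x_s'-x_s),\qquad\text{where } y_s<0,\ y_s'\le0.\tag{4}$$

Thus $F$ decreases whenever $x$ changes, and by the Lemma it is constant otherwise. At Step 1 the current solution is determined by $J$, so $F$ takes only finitely many values there. Therefore $x$ changes only finitely often.

*One slope has two signs.* Let $q$ be the largest index that is distinguished infinitely often. Discard an initial part of the run, so that from now on $x$ is constant and no index above $q$ is distinguished.

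Let $z=(x,y)$ be the current solution at a visit to Step 1 where $q$ is chosen. The index $q$ then enters $J$, and it must leave $J$ before it can be chosen again. So $x_q$ blocks some later move. Let that move start at $z'=(x,y')$, with distinguished index $s$ and direction $p$.

Raising $x_s$ by one unit from $z'$, regardless of feasibility, gives a solution $z''=(x+p,y'')$. Since $F(z)=F(z')$, the Lemma yields

$$(y+y'')^Tp=2\big(F(z'')-F(z)\big)=2\big(F(z'')-F(z')\big)=(y'+y'')^Tp.$$

For each $i\neq s$, either $y_i'=0$ or $p_i=0$. Consequently

$$y^Tp=y'^Tp=y_s'<0.\tag{5}$$

Now consider a term $y_ip_i$ with $y_i\ne0$. Such an index $i$ belonged to $I$ at $z$, so $x_i=0$.

- If $i<q$, then $y_i>0$ by rule (i). Also $p_i\ge0$, since otherwise $x_i$ would block the move at once and rule (ii) would prefer it to $x_q$.
- If $i=q$, then $y_q<0$ because $q$ was distinguished, and $p_q<0$ because $x_q$ blocks.
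- If $i>q$, then $i$ is never again distinguished. It therefore stays in $I$ and differs from $s$, so $p_i=0$.

Hence $y^Tp\ge y_qp_q>0$, contradicting (5). □

**Remarks.** A stop in Step 1 gives a solution with $x\ge0$, $y\ge0$ and $x^Ty=0$. At a stop in Step 2, the entire ray has $x\ge0$ and $y_s$ does not increase along it, so $F\to-\infty$ by (4). For problem (1), the algorithm thus finds either a Kuhn–Tucker point or a feasible ray on which $Q$ is unbounded below. As in [2], local minimality of the Kuhn–Tucker point is not asserted in the nonconvex case.

When $D=0$ and $E=0$, the algorithm is the simplex method and the Theorem is Bland's.

### 2.4 On postponing degeneracy precautions.

In linear programming it is a familiar device to switch to Bland's rule only after the method has stalled (see [4, Chapter 3]). The proof above justifies the same device here.

**Corollary.** *Under the hypotheses of the Theorem, fix an integer $k\ge1$. The algorithm remains finite if rules (i) and (ii) are imposed only when the last $k$ moves have all had length zero, any eligible choice being allowed at other times.*

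Proof. The first half of the proof of the Theorem uses neither rule, so in an infinite run $x$ is eventually constant. After $k$ further moves the rules are permanently in force, and the second half applies. □

### 2.5 Verification of property (P).

We show that every schema has the form (2), with blocks $\bar D,\bar A,\bar E$ such that $\bar D$ is symmetric and $\bar E$ is symmetric and positive semi-definite. These facts are due to Parsons [12] and Keller [10].

If $(u,v)$ and $(u',v')$ are differences of solutions, then (2) gives

$$u^Tv'=u_{I_0}^TDu'_{I_0}+v_{J_0}^TEv'_{J_0}=u'^Tv.$$

Apply this to the changes caused by unit increases in two nonbasic variables of the current schema. For $i,k\in I$ and $j,l\in J$ we obtain

$$\frac{\partial y_i}{\partial x_k}=\frac{\partial y_k}{\partial x_i},\qquad\frac{\partial x_j}{\partial y_l}=\frac{\partial x_l}{\partial y_j},\qquad\frac{\partial y_i}{\partial y_j}=-\frac{\partial x_j}{\partial x_i},$$

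which is the required form.

Suppose inductively that $\bar E$ is positive semi-definite. Then $\partial x_t/\partial y_t=\bar e_{tt}\ge0$, so cases (a)–(c) are exhaustive.

a. Since $y_s$ rises to zero, $\bar d_{ss}>0$. Solving for $x_s$ replaces $\bar E$ by $\operatorname{diag}(\bar E,0)+ww^T/\bar d_{ss}$, where $w=(-\bar A_{\cdot s},1)$.

b. Solving for $y_t$ replaces $\bar E$ by the Schur complement of its positive entry $\bar e_{tt}$.

c. Since $\bar e_{tt}=0$, row and column $t$ of $\bar E$ vanish. As $\bar a_{ts}=-p_t>0$, the equation for $x_t$ can be solved for $x_s$, and the equation for $y_s$ can be solved for $y_t$. The first of these equations contains no $y$-variable, and $y_t$ occurs in no equation for an $x$-variable. So $\bar E$ is unchanged, except that its zero row and column are now labelled $s$.

In each case the pivot can be carried out and $\bar E$ stays positive semi-definite.

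In cases (a) and (b), the variable made nonbasic is already zero, so the current solution is unchanged. In case (c), passing to the new basic solution resets $y_s$ to zero, and this leaves $x$ unchanged because column $s$ of the new $\bar E$ vanishes. So only moves change $x$, and the blocking test preserves $x\ge0$, which holds initially because $b\ge0$. Finally, $y_s<0$ when $s$ is chosen, and this remains true at each out-pivot because $y_s$ would otherwise have blocked. □
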